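\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\Va}{\mathcal{V}}
\newcommand{\Eqs}{\mathcal{E}}
\newcommand{\cA}{\mathbf{A}}
\newcommand{\cB}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\core}{\operatorname{core}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\Sim}{\mathtt{Simplify}}
\newcommand{\Main}{\mathtt{Main}}
\newcommand{\Last}{\mathtt{Last}}
\newcommand{\WI}{\mathrm{WICut}}
\newcommand{\pv}[1]{\mathtt{x}_{\mathrm{#1}}}

\title{Solving Two-Variable and Other Non-Quadratic\\ Word Equations by Program Specialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
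A system of word equations can be solved by specializing an interpreter which checks sequences of the substitutions $x\mapsto\eps$ and $x\mapsto tx$. Nepeivoda proved that this process terminates on quadratic equations, on strictly regular-ordered equations with repetitions, and on one-variable equations. We give a single interpreter of the same language, over a finite alphabet and without fresh variables, for which a general criterion holds. If its specialization terminates on the \emph{skeleton} of a system, obtained by deleting all the letters, then it terminates on every system with this skeleton and describes all the solutions. We deduce termination on all two-variable systems, and on quadratic systems followed by any equations whose skeletons are group consequences of the quadratic skeleton. These classes contain the three known ones. The bound of two variables is optimal: over at least two letters, no regular set of such substitution sequences in the variables $x,y,z$ generates the solution set of $xyy=yz$.
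\end{abstract}

\section{Introduction}

Unfold/fold program transformation \cite{BD} and the Nielsen method for word equations \cite{Mat} build graphs of the same kind. Both split a problem into cases and close a branch when its label repeats. Nepeivoda \cite{Nep} turned this resemblance into a solver. An interpreter receives a system of equations and a sequence of elementary substitutions, and tests whether the sequence solves the system. It is then specialized with the system known and the sequence unknown. If the process stops, the resulting graph describes all the solutions.

The main question is when it stops. The paper \cite{Nep} proves termination for three classes, using three interpreters. These are the quadratic equations, the one-variable equations, and the strictly regular-ordered equations with repetitions, whose sides coincide once the letters are deleted. Each class has its own termination argument. We show that, for a suitable interpreter, it is enough to prove termination with the letters deleted.

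This paper makes four contributions.
\begin{enumerate}
\item We define an interpreter $\WI$ over a finite alphabet. The language of substitutions and the specializer are those of \cite{Nep}. Whenever the specialization terminates, it is optimal in the sense of \cite{Nep} and yields the whole solution set (Lemma~\ref{lem:spec}).
\item We prove that the specialization terminates on all the systems with a given skeleton if and only if it terminates on the skeleton itself (Theorem~\ref{th:transfer}).
\item We prove termination on all two-variable systems, and on two classes defined by group consequences of quadratic skeletons (Theorem~\ref{th:classes}). The latter classes put no bound on the number of variables or of their occurrences. All three classes of \cite{Nep} are covered, and lists of equations are allowed.
\item We determine the number of variables the method can handle over at least two letters. An interpreter that keeps a single list of equations, as those of \cite{Nep} do, already diverges on a two-variable equation (Proposition~\ref{prop:two}). Without fresh variables, no finite graph of these substitutions describes the solutions of $xyy=yz$ (Theorem~\ref{th:three}).
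\end{enumerate}

Sec.~\ref{sec:pre} fixes the notation. Sec.~\ref{sec:int} describes the interpreter, and Sec.~\ref{sec:task} the specialization task. The results are in Sec.~\ref{sec:res}. Sec.~\ref{sec:disc} compares them with earlier work, and Sec.~\ref{sec:concl} sums up. The longer proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:pre}

Let $\Al$ be a finite non-empty set of letters and $\Va$ the finite ordered set of variables of the input. Letters and variables are called terms. An equation $\Phi=\Psi$ is a pair of words of terms. It is \emph{trivial} if the two words coincide. A system is an ordered list of equations. It is \emph{quadratic} if each variable occurs in the whole list at most twice.

Substitutions act on the right, so $\Phi\sigma\tau=(\Phi\sigma)\tau$. A solution is an assignment $h\colon\Va\to\Al^*$ such that $\Phi h=\Psi h$ for every equation of the list. We write $|\Phi|_x$ for the number of occurrences of $x$ in $\Phi$.

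\subsection{Language of Narrowings}

As in \cite{Nep}, a \emph{narrowing} is a substitution of one of the forms
\[
x\mapsto\eps\ \ \text{(erasing)},\qquad x\mapsto ax\ \ \text{(letter)},\qquad x\mapsto yx\ \ \text{(variable)},
\]
where $a\in\Al$ and $x,y\in\Va$ are distinct. The narrowing $x\mapsto\eps$ is \emph{compatible} with an equation if one of its sides starts with $x$. The narrowing $x\mapsto tx$ is compatible with it if one side starts with $x$ and the other with $t$.

A \emph{program} is a finite sequence $\sigma_1\dots\sigma_m$ of narrowings. It \emph{generates} all the assignments $\sigma_1\dots\sigma_m\tau$ with $\tau\colon\Va\to\Al^*$.

\subsection{Skeletons and Blocks}

The \emph{skeleton} $\overline\Phi$ is the word $\Phi$ with all the letters deleted. The notation extends to equations and lists. For an equation $E\colon\Phi=\Psi$ put
\[
\delta(E)=\delta(\Phi,\Psi)=\bigl(|\Phi|_x-|\Psi|_x\bigr)_{x\in\Va}.
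\]
Let $c(E)=c(\Phi,\Psi)$ be the number of letters in $\Phi$ minus the number of letters in $\Psi$. For a list $L$, let $D(L)\subseteq\mathbb{Q}^{\Va}$ be the span of the vectors $\delta(E)$, $E\in L$.

The list $L$ is \emph{consistent} if there is a linear map $\kappa\colon D(L)\to\mathbb{Q}$ with $\kappa(\delta(E))=c(E)$ for all $E\in L$. Comparing the lengths of the sides shows that a solvable list is consistent, and that every solution $h$ satisfies
\begin{equation}\label{eq:len}
\sum_{x\in\Va} v_x\,|xh|=-\kappa(v)\qquad\text{for all }v\in D(L).
\end{equation}
The list is \emph{loose} if $D(L)$ contains no non-zero vector with all coordinates non-negative.

\begin{Definition}
Let $K$ be a loose list without letters. A \emph{cut} of its equation $U=V$ is a pair $(U',V')$ of prefixes of $U$ and $V$ such that $\delta(U',V')\in D(K)$.
\end{Definition}

Suppose that two cuts satisfy $|U'|\le|U''|$ and $|V'|\ge|V''|$. Then $\delta(U'',V'')-\delta(U',V')$ is a non-negative vector of $D(K)$, so the cuts coincide. Hence the cuts form a chain from $(\eps,\eps)$ to $(U,V)$ which increases strictly in both components. It factors the equation into \emph{blocks} $U_1=V_1,\dots,U_r=V_r$ with non-empty sides. Here $r=0$ only if $U=V=\eps$.

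If the sides of a block start with the same variable $x$, there is a cut just after $x$, so the block is $x=x$. The same holds if they end with the same variable. Thus the sides of a non-trivial block start with different variables and end with different variables.

The list of all the non-trivial blocks of $K$, in their natural order, is denoted by $\core(K)$. We have $D(\core(K))=D(K)$, and each equation of $\core(K)$ is a single block.

\section{Cutting Interpreter}\label{sec:int}

\subsection{States}

A \emph{state} is a pair $(L,P)$. Here $L$ is a list of \emph{active} equations. The finite set $P$ consists of \emph{passive} equations of two forms:
\[
ux=xv\quad(u,v\in\Al^+,\ |u|=|v|),\qquad\qquad x=w\quad(w\in\Al^*).
\]
Their \emph{sizes} are $|u|$ and $|w|$ respectively. A solution of the state is a common solution of $L$ and $P$. The state with $L$ and $P$ empty is \emph{final}.

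A narrowing of $x$ is applied to $L$ literally. The passive equations containing $x$ are rewritten according to the following table.
\begin{center}\small
\begin{tabular}{l|l|l}
 & $ux=xv$ & $x=w$\\\hline
$x\mapsto\eps$ & deleted, if $u=v$ & deleted, if $w=\eps$\\
$x\mapsto ax$ & $u'ax=xv$, if $u=au'$ & $x=w'$, if $w=aw'$\\
$x\mapsto yx$ & $uy=yw'$, $w'x=xv$, for any $w'\in\Al^{|u|}$ & $y=w'$, $x=w''$, for any $w'w''=w$
\end{tabular}
\end{center}
Each choice in the last row gives an \emph{alternative}. If a condition fails, there is no alternative. In every case the disjunction of the alternatives is equivalent to the substituted equation, and no size increases.

\subsection{Simplification}

The function $\Sim$ maps a state $(L,P)$ to a finite set of alternatives in three steps.

\medskip\noindent\textbf{Count.} Discard the state if $L$ is inconsistent. Suppose $L$ is consistent but not loose. Let $x$ be the first variable for which $D(L)$ contains a vector $v\ge0$ with $v_x=1$, and find such a $v$ by linear programming. For every $w\in\Al^*$ with $|w|\le-\kappa(v)$, form an alternative by replacing $x$ with $w$ in $L$ and adding $x=w$ to $P$. Repeat this step on each alternative.

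\medskip\noindent\textbf{Cut.} Now $L$ is consistent and loose. An equation without variables is deleted if it is trivial; otherwise the alternative is discarded. Write each remaining equation as $\Phi_1\dots\Phi_r=\Psi_1\dots\Psi_r$, where $\overline{\Phi_i}=\overline{\Psi_i}$ are the blocks of its skeleton, and $\Phi_i,\Psi_i$ end with variables for $i<r$. For $0<i<r$ put
\[
d_i=c(\Phi_1\dots\Phi_i,\Psi_1\dots\Psi_i)-\kappa\bigl(\delta(\Phi_1\dots\Phi_i,\Psi_1\dots\Psi_i)\bigr).
\]
Discard the alternative if some $d_i$ is not an integer. Otherwise choose words $w_i\in\Al^{|d_i|}$ in all possible ways. Let $(p_i,q_i)$ be $(w_i,\eps)$ if $d_i\ge0$, and $(\eps,w_i)$ if $d_i<0$. Let $p_0=q_0=p_r=q_r=\eps$. Replace the equation, in place, with
\begin{equation}\label{eq:cut}
p_{i-1}\Phi_i\,q_i=q_{i-1}\Psi_i\,p_i,\qquad i=1,\dots,r.
\end{equation}

\noindent\textbf{Reduce.} Cancel the common initial and final letters in each new equation. Discard the alternative if the two sides of an equation start with different letters or end with different letters. An equation coming from a trivial block is now either $x=x$, which is deleted, or $ux=xv$ up to exchanging the sides, which is moved to $P$. The other equations form the new list $L$.

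\medskip
For a list $K$ without letters, the Count step only erases variables. Let $\eta$ be the composition of these erasures, and put $N(K)=\core(K\eta)$.

\begin{Lemma}\label{lem:simp}
The solution set of $(L,P)$ is the union of the solution sets of the states in $\Sim(L,P)$. The active list of each of these states has the skeleton $N(\overline L)$. In each of its equations, at most one side starts with a letter and at most one side ends with a letter.
\end{Lemma}

\subsection{Solution Graphs}

The \emph{leading equation} of a non-final state is the first equation of $L$. If $L$ is empty, it is the least equation of $P$ in some fixed order. For a narrowing $\sigma$ compatible with the leading equation, the \emph{$\sigma$-successors} of the state are all the alternatives obtained by applying $\sigma$ and then $\Sim$.

The \emph{solution graph} of a list $\Eqs$ has the roots $\Sim(\Eqs,\varnothing)$. Its nodes are the states reachable from the roots. An arc labelled $\sigma$ leads from a state to each of its $\sigma$-successors.

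\begin{Lemma}\label{lem:complete}
For every list $\Eqs$, the programs labelling the paths from a root to the final state generate exactly the solutions of $\Eqs$.
\end{Lemma}

Lemmas~\ref{lem:simp} and~\ref{lem:complete} are proved in Appendix~\ref{app:corr}.

The \emph{skeleton graph} of $\Eqs$ has the root $N(\overline\Eqs)$. It has an arc from $K$ to $N(K\sigma)$ for each $\sigma$ compatible with the first equation of $K$. A letter narrowing does not change the skeleton. Any other narrowing compatible with an active equation is compatible with its skeleton. So, by Lemma~\ref{lem:simp}, the skeleton of every active list in the solution graph is a node of the skeleton graph.

\begin{Example}
The equation $\cA\cB xx=xy$ has the skeleton $xx=xy$, with the blocks $x=x$ and $x=y$. Here $d_1=2$. There is one root for each $w\in\Al^2$, with the active equation $wx=y$ and the passive equation $\cA\cB x=xw$. The skeleton graph has two nodes, namely $\langle x=y\rangle$ and the empty list.
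\end{Example}

\section{Verification Task and Unfold/Fold Method}\label{sec:task}

The interpreter $\WI$ follows all the alternatives at once, so its programs need no new statements. A finite set $S$ of states is encoded by a word $\lceil S\rceil$ with three parts. The first is a flag, equal to $\mathbf T$ iff $S$ contains the final state. The second lists the narrowings compatible with the leading equation of some state of $S$. The third is the sorted list of the states.

Let $\mathtt{Init}(\Eqs)$ return the encoded set of roots. Let $\mathtt{Step}(\sigma,S)$ return the encoded set of all the $\sigma$-successors of the states of $S$. Both functions are total and computable. The remaining rules are given in the call-by-value pattern-matching pseudocode of \cite{Nep}:
\[
\begin{array}{l}
\mathtt{Go}(\pv{rul},\pv{eqs})=\Main(\pv{rul},\Last(\eps,\mathtt{Init}(\pv{eqs})));\\
\Main(\eps,\ \mathbf T\,(\pv{nar})(\pv{set}))=\mathbf T;\\
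\Main((\Pi)\,\pv{rul},\ \mathtt{s}_{\mathrm{flag}}\,(\pv{1}\,(\Pi)\,\pv{2})(\pv{set}))\\
\qquad=\Main(\pv{rul},\Last((\Pi)(\pv{set}),\mathtt{Step}((\Pi),\pv{set})));\\
\Main(\pv{rul},\pv{val})=\mathbf F;\\
\Last(\pv{tag},\pv{val})=\pv{val}.
\end{array}
\]
The third rule stands for three rules, one for each form $\Pi$ of a narrowing. Thus $\WI$ returns $\mathbf T$ exactly on the programs of Lemma~\ref{lem:complete}.

The task $\mathfrak M(\WI,\Eqs)$ is to specialize the call $\mathtt{Go}(v,\Eqs)$, where $v$ is a parameter. We use the basic unfold/fold algorithm of \cite[Sec.~5]{Nep}, with folding tried before unfolding. It treats our interpreter as follows.
\begin{itemize}
\item A call whose arguments contain no parameter is evaluated step by step.
\item A \emph{primary} configuration $\Main(v,\lceil S\rceil)$ has a branch $v\mapsto(\sigma)v'$ for each listed narrowing $\sigma$. It also has a default leaf $\mathbf F$, and a leaf $\mathbf T$ for $v\mapsto\eps$ if the flag is $\mathbf T$.
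\item A node is folded if its configuration equals that of an ancestor up to renaming of the parameter.
\end{itemize}
Following \cite{Nep}, the result is called \emph{optimal} if every folding arc joins two primary nodes.

\section{Results of Specialization}\label{sec:res}

\subsection{Optimality of Specialization}

\begin{Lemma}\label{lem:spec}
The task $\mathfrak M(\WI,\Eqs)$ terminates iff the solution graph of $\Eqs$ is finite. In this case the result is optimal, and the programs read along the paths to the $\mathbf T$-leaves generate exactly the solutions of $\Eqs$.
\end{Lemma}

\begin{proof}
Every non-primary configuration, apart from the root and the leaves, has the form $\Main(v,\Last(\mathit{tag},e))$, where $e$ contains no parameter. Suppose that two such configurations on a path are equal. They cannot belong to the same evaluation of $\mathtt{Init}$ or $\mathtt{Step}$, since this evaluation is deterministic and finite. So they belong to different evaluations with the same tag. The tag records the set in the nearest primary ancestor. These two ancestors therefore have equal configurations, and the lower one would have been folded. This proves optimality.

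It follows that the primary configurations are those of the subset construction applied to the solution graph. Only finitely many sets are reachable iff that graph is finite. The last claim is Lemma~\ref{lem:complete}.
\end{proof}

\subsection{Reduction to the Skeleton}

\begin{Theorem}\label{th:transfer}
For a list $\Eqs$ of equations over a finite alphabet, the following are equivalent.
\begin{enumerate}
\item[(i)] The task $\mathfrak M(\WI,\overline\Eqs)$ terminates.
\item[(ii)] The skeleton graph of $\Eqs$ is finite.
\item[(iii)] The task $\mathfrak M(\WI,\Eqs')$ terminates for every list $\Eqs'$ with the skeleton $\overline\Eqs$.
\end{enumerate}
\end{Theorem}

The proof has to bound the number of letters along an infinite path, although a letter narrowing may copy a letter many times. It rests on two facts. First, the run of letters following a variable is copied together with that variable, so such runs do not accumulate. Second, a bounded equation either stops being affected by the narrowings or moves in step with the leading equation. This bounds the runs at the beginnings of the sides. The full proof is in Appendix~\ref{app:transfer}.

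\subsection{Classes of Equations Solved by Specialization}

For a list $Q$ without letters, let $G(Q)$ be the group with the generators $\Va$ and the relations $Q$. An equation $U=V$ holds in $G(Q)$, for instance, if $V$ is obtained from $U$ by repeatedly replacing one side of an equation of $Q$ with the other.

\begin{Theorem}\label{th:classes}
Let $\Eqs$ be a list of equations over a finite alphabet. The task $\mathfrak M(\WI,\Eqs)$ terminates in each of the following cases.
\begin{enumerate}
\item[(a)] $\Eqs$ contains at most two variables.
\item[(b)] $\overline\Eqs$ begins with a quadratic list $Q$, possibly empty, and all its other equations hold in $G(Q)$.
\item[(c)] All the equations of $\overline\Eqs$ hold in $G(R=S)$ for some quadratic equation $R=S$ over $\Va$ without letters, and $\delta(R,S)\in D(\Eqs)$.
\end{enumerate}
\end{Theorem}

The last condition in (c) is automatic if $\delta(R,S)=0$, or if $\delta(E)\ne0$ for some $E\in\Eqs$.

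The idea is that the skeleton of each equation is tiled by a fixed number of copies of the quadratic relations. The narrowings keep these relations quadratic, and everything outside the tiles falls into trivial blocks. The details are in Appendix~\ref{app:classes}.

\begin{Coroll}
In the cases (a)--(c), the result of the specialization describes all the solutions of $\Eqs$. It contains a $\mathbf T$-leaf iff $\Eqs$ is satisfiable.
\end{Coroll}

\begin{Example}
The one-variable equations belong to (a). Quadratic lists belong to (b) with $Q=\overline\Eqs$. Lists of strictly regular-ordered equations with repetitions belong to (b) with $Q$ empty. Case (b) also covers a quadratic list followed by any number of such equations in the same variables.

Case (c) covers the equations $x^my=yz^m$ and $(xy)^mz=z(yx)^m$, with arbitrary letters inserted at arbitrary places. The relations are $xy=yz$ and $xyz=zyx$ respectively.
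\end{Example}

\subsection{Limits of the Method}

Some form of case distinction in $\Sim$ is necessary for Theorem~\ref{th:classes}(a). Call a scheme \emph{single-list} if it works as follows. Each node is one list of non-trivial equations in the original variables, and the two sides of an equation never start with the same term. A child is obtained by applying a narrowing compatible with the first equation, and then passing to any list of this kind with the same solutions. The three schemes of \cite{Nep} are single-list.

\begin{Prop}\label{prop:two}
Let $\cA,\cB\in\Al$. In every single-list scheme, the tree of the equation $\cA\cB xx=xy$ has an infinite path with pairwise distinct labels.
\end{Prop}

\begin{proof}
Let $w_j$ be the prefix of $(\cA\cB)^\omega$ of length $j$. The solutions are the pairs $(w_j,y_j)$, where $y_j=\cA\cB w_j$ for even $j$ and $y_j=\cB\cA w_j$ for odd $j$. Put $S_m=\{(w_m^{-1}w_j,\,y_j)\mid j\ge m\}$.

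Consider a node with the solution set $S_m$, and its two solutions with $j=m+1$ and $j=m+2$. In both of them the variables are non-empty, and $x$ starts with the same letter $a$. The two values of $y$ start with different letters. Hence neither side of the first equation is empty or starts with $y$. So its sides start with $x$ and $a$, and the narrowing $x\mapsto ax$ leads to a node with the solution set $S_{m+1}$. The sets $S_m$ are pairwise distinct.
\end{proof}

For three variables, no change of the interpreter helps.

\begin{Theorem}\label{th:three}
Let $|\Al|\ge2$ and $\Va=\{x,y,z\}$. No regular set of programs over $\Va$ generates exactly the solutions of $xyy=yz$.
\end{Theorem}

The paths of any finite graph labelled by narrowings form a regular set. Hence, without fresh variables, ``two variables'' cannot be replaced with ``three variables'' in Theorem~\ref{th:classes}(a). Likewise, ``at most two occurrences'' cannot be replaced with ``at most three'' in (b). The proof is a pumping argument, given in Appendix~\ref{app:three}.

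\section{Discussion}\label{sec:disc}

Theorem~\ref{th:transfer} gives a mechanical way to find further classes. One terminating run on a list without letters proves termination for all the lists with this skeleton. In these terms, the strictly regular-ordered equations with repetitions are exactly those whose skeleton is trivial.

The results concern termination and completeness only. The interpreter enumerates words over $\Al$ and keeps sets of alternatives, so its graphs may be very large. We claim no bound on their size and report no experiments. We also do not know whether finiteness of the skeleton graph is decidable.

\subsection{Related Works}

The closest work is \cite{Nep}. From it we take the language of narrowings, the specialization task, the notion of optimality, and the idea of tagging calls to prevent unwanted folding. Its interpreters split an equation only at prefixes or suffixes of equal length with equal numbers of occurrences of each variable.

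The more general splitting (\ref{eq:cut}), at a known length difference and with padding, is the equality decomposition of Eisenhofer, Seiser, Bj{\o}rner and Kov\'acs \cite{ESBK}. They use symbolic characters where we enumerate letters, and they note that their procedure need not terminate on unsatisfiable inputs. Their calculus also has power terms and right-hand narrowings, so Theorem~\ref{th:three} does not apply to it. Our passive equations are handled much as regular constraints are in \cite{LM}.

Finiteness of the Nielsen graph for quadratic equations goes back to Matiyasevich \cite{Mat}. The diameters of such graphs are studied in \cite{DM,Yon}. Przybocki and Barrett \cite{PB} give conditions under which Nielsen transformations with length information admit no infinite path at all. Our graphs may have cycles, and the question is their finiteness.

Satisfiability of arbitrary word equations is decidable \cite{Mak}, and two-variable equations have dedicated polynomial algorithms \cite{IP,DP}. Finite graphs of all the solutions exist for every system \cite{Pla,Jez,CDE}. Their arcs, however, carry more general operations, which use auxiliary letters or variables. We claim no new decidability result. What is new is the termination of the plain narrowing process on the classes above, its reduction to the skeleton, and the lower bounds. Theorem~\ref{th:three} shows that the general constructions have to go beyond narrowings of the original variables.

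The proof of Theorem~\ref{th:classes} uses two classical results of combinatorial group theory, van Kampen's lemma and Adian's embedding theorem. Lemma~\ref{lem:sync} below is modelled on the folding of Nielsen paths by Bestvina and Handel \cite{BH}, but uses none of their results.

\section{Conclusion}\label{sec:concl}

One interpreter and the basic unfold/fold method solve every system whose skeleton graph is finite. This includes all two-variable systems and the three classes known before. For left narrowings without fresh variables, over at least two letters, the limit is one variable for single-list interpreters and two variables in general. It remains open whether right narrowings $x\mapsto xt$ would raise this limit to three.

\begin{thebibliography}{99}
\bibitem{Adi} S.~I. Adian (1966): Defining relations and algorithmic problems for groups and semigroups. Trudy Mat. Inst. Steklov 85.
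\bibitem{BH} M. Bestvina, M. Handel (1992): Train tracks and automorphisms of free groups. Ann. of Math. 135, 1--51.
\bibitem{Bri} M.~R. Bridson (2002): The geometry of the word problem. In: Invitations to Geometry and Topology, Oxford Univ. Press, 29--91.
\bibitem{BD} R.~M. Burstall, J. Darlington (1977): A transformation system for developing recursive programs. J. ACM 24, 44--67.
\bibitem{CDE} L. Ciobanu, V. Diekert, M. Elder (2015): Solution sets for equations over free groups are EDT0L languages. arXiv:1508.02149.
\bibitem{DP} R. D\k{a}browski, W. Plandowski (2004): Solving two-variable word equations. ICALP 2004.
\bibitem{DM} J.~D. Day, F. Manea (2020): On the structure of solution sets to regular word equations. ICALP 2020.
\bibitem{ESBK} C. Eisenhofer, T. Seiser, N. Bj{\o}rner, L. Kov\'acs (2026): On solving string equations via powers and Parikh images. arXiv:2603.05273.
\bibitem{IP} L. Ilie, W. Plandowski (2000): Two-variable word equations. RAIRO Theor. Inform. Appl. 34, 467--501.
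\bibitem{Jez} A. Je\.z (2016): Recompression: a simple and powerful technique for word equations. J. ACM 63(1).
\bibitem{LM} A.~W. Lin, R. Majumdar (2018): Quadratic word equations with length constraints, counter systems, and Presburger arithmetic with divisibility. ATVA 2018, 352--369.
\bibitem{Mak} G.~S. Makanin (1977): The problem of solvability of equations in a free semigroup. Math. USSR-Sb. 32, 129--198.
\bibitem{Mat} Yu. Matiyasevich (1968): A connection between systems of word and length equations and Hilbert's tenth problem. Sem. Mat. V.~A. Steklov Math. Inst. Leningrad 8, 132--144.
\bibitem{Nep} A. Nepeivoda (2021): Program specialization as a tool for solving word equations. VPT 2021, arXiv:2109.02812.
\bibitem{Pla} W. Plandowski (2006): An efficient algorithm for solving word equations. STOC 2006, 467--476.
\bibitem{PB} B. Przybocki, C. Barrett (2025): The termination of Nielsen transformations applied to word equations with length constraints. arXiv:2501.11789.
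\bibitem{Rem} J.~H. Remmers (1980): On the geometry of semigroup presentations. Adv. Math. 36, 283--296.
\bibitem{Yon} Y. Yonemoto (2026): Quadratic word equations with a linear side: polynomial Nielsen graph diameter and NP-completeness. arXiv:2609.21785.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs on Correctness}\label{app:corr}

\begin{proof}[Proof of Lemma~\ref{lem:simp}]
In the Count step, (\ref{eq:len}) gives $|xh|\le-\kappa(v)$ for every solution $h$, so no solution is lost. Each repetition removes a variable from $L$, so the step terminates.

Consider the Cut step. Let $h$ be a solution and $W=\Phi h=\Psi h$. Put $a_i=|(\Phi_1\dots\Phi_i)h|$ and $b_i=|(\Psi_1\dots\Psi_i)h|$. By (\ref{eq:len}), $a_i-b_i=d_i$. Choose for $w_i$ the factor of $W$ between the positions $a_i$ and $b_i$. Then $h$ maps both sides of the $i$-th equation (\ref{eq:cut}) to the factor of $W$ between $\min(a_{i-1},b_{i-1})$ and $\max(a_i,b_i)$.

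Conversely, suppose that $h$ solves (\ref{eq:cut}). In the free group on $\Al$ we have
\[
\Phi_ih=p_{i-1}^{-1}q_{i-1}\,(\Psi_ih)\,p_iq_i^{-1}.
\]
One of $p_i,q_i$ is empty, so $p_iq_i^{-1}p_i^{-1}q_i=1$. Multiplying over $i$ gives $\Phi h=\Psi h$.

Put $d_0=d_r=0$. The $i$-th equation (\ref{eq:cut}) has $c=d_{i-1}+c(\Phi_i,\Psi_i)-d_i=\kappa(\delta(\Phi_i,\Psi_i))$. For a trivial block this is $0$, so the equation is $uxu'=vxv'$ with $|uu'|=|vv'|$. After the cancellation one of $u,v$ and one of $u',v'$ is empty. This leaves the two forms listed in the Reduce step. That step clearly preserves the solutions and ensures the last claim of the lemma.

Finally, the variables removed by Count and the blocks used by Cut depend only on the skeleton. Hence the new active list has the skeleton $N(\overline L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
By Lemma~\ref{lem:simp} and the table for passive equations, $\sigma h'$ solves a state iff $h'$ solves one of its $\sigma$-successors. Hence every generated assignment is a solution.

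Conversely, let $h$ solve a non-final state. If a side of the leading equation starts with a variable $x$ such that $xh=\eps$, take $\sigma=(x\mapsto\eps)$ and $h'=h$. Otherwise both sides are non-empty and start with different terms. One of these is a variable $x$, and the other is a term $t$ such that $th$ is a non-empty prefix of $xh$. Take $\sigma=(x\mapsto tx)$, and obtain $h'$ from $h$ by deleting this prefix of $xh$.

In both cases $h=\sigma h'$, so $h'$ solves a $\sigma$-successor. The sum of $\sum_x|xh|$ and the number of variables occurring in the state decreases. Therefore we reach the final state.
\end{proof}

\subsection{Proofs and Auxiliary Propositions on Skeletons}\label{app:transfer}

Let $\red(W,W')$ denote the pair $(W,W')$ with the longest common prefix deleted. We call a pair \emph{reduced} if this prefix is empty. Let $\sigma=(x\mapsto yx)$, and let $(W,W')$ be a reduced pair of words over $\Va$. No word of the form $W\sigma$ starts with $x$. This gives the following observation.
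\begin{quote}
$(*)$ Suppose that $W,W'$ start with $x,y$ in some order. Then the longest common prefix of $W\sigma$ and $W'\sigma$ is $y$. After its deletion, the word that started with $x$ starts with $x$ again. In all other cases $(W\sigma,W'\sigma)$ is reduced, and neither word starts with $x$.
\end{quote}

\begin{Lemma}\label{lem:sync}
Let $\sigma_t=(x_t\mapsto y_tx_t)$ for $t\ge0$. Let $(U_t,V_t)$ and $(U'_t,V'_t)$ be reduced pairs of words over $\Va$, of bounded length, such that
\[
(U_{t+1},V_{t+1})=\red(U_t\sigma_t,V_t\sigma_t),\qquad (U'_{t+1},V'_{t+1})=\red(U'_t\sigma_t,V'_t\sigma_t).
\]
Suppose that $U_t,V_t$ start with $x_t,y_t$ in some order, for every $t$. Then there is $e\in\{0,1,-1\}$ such that for all large $t$
\[
\delta(U'_t,V'_t)_{x_t}=e\cdot\delta(U_t,V_t)_{x_t}.
\]
\end{Lemma}

\begin{proof}
Call a variable \emph{live} if it equals $x_t$ for infinitely many $t$. Dropping an initial segment, we may assume that every $x_t$ is live. Put $\theta_{s,t}=\sigma_s\dots\sigma_{t-1}$. A word without live variables is fixed by $\theta_{s,t}$. If $W$ contains a live variable, then $|W\theta_{s,t}|\to\infty$ as $t\to\infty$. Say that $(W,W')$ is \emph{bounded at $s$} if the pairs $\red(W\theta_{s,t},W'\theta_{s,t})$, $t\ge s$, have bounded length.

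\emph{Claim.} If a reduced pair $(W,W')$ is bounded at $s$ and contains a live variable, then its words start with $x_s,y_s$ in some order.

Suppose they do not. By $(*)$, the pair $(W\sigma_s,W'\sigma_s)$ is reduced and neither word starts with $x_s$. But one of $U_{s+1},V_{s+1}$ starts with $x_s$, so $x_s\in\{x_{s+1},y_{s+1}\}$. Hence the new pair does not start with $x_{s+1},y_{s+1}$. By induction nothing is ever cancelled, and the length tends to infinity. This contradiction proves the claim.

The pair $\red(W\sigma_s,W'\sigma_s)$ is bounded at $s+1$ and contains the live variable $x_s$. So the claim applies to it again, and so on. Define $T_{s,s}=\eps$ and $T_{s,t+1}=(T_{s,t}\sigma_t)\,y_t$. Every pair as in the claim then satisfies
\begin{equation}\label{eq:T}
W\theta_{s,t}=T_{s,t}W_t,\qquad W'\theta_{s,t}=T_{s,t}W'_t,
\end{equation}
where the words $W_t,W'_t$ have bounded length. The words $T_{s,t}$ do not depend on the pair.

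If $U'_0V'_0$ contains no live variable, take $e=0$. Otherwise $U'_t,V'_t$ start with $x_t,y_t$ in some order, for every $t$. Exchanging the two primed sequences if necessary, which changes the sign of $e$, we may assume that $U'_0$ and $U_0$ start with the same variable. By $(*)$, the same then holds for $U'_t$ and $U_t$ at every $t$, and for $V'_t$ and $V_t$. We show that $|U'_t|_{x_t}=|U_t|_{x_t}$ for all large $t$. The symmetric statement for $V$ then completes the proof.

\emph{Case 1: $U_s$ starts with $x_s$ for some $s$.} Write $U_s=CW$ and $U'_s=CW'$ with $(W,W')$ reduced. The word $C$ starts with the live variable $x_s$. By (\ref{eq:T}),
\[
U_s\theta_{s,t}=T_{s,t}U_t,\qquad U'_s\theta_{s,t}=T_{s,t}U'_t,
\]
so $(W,W')$ is bounded at $s$. If this pair contained a live variable, (\ref{eq:T}) would give $|W\theta_{s,t}|\ge|T_{s,t}|$. Then $|U_t|\ge|C\theta_{s,t}|\to\infty$, which is impossible. Thus $W$ and $W'$ contain no live variable, and
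\[
T_{s,t}U_t=(C\theta_{s,t})W,\qquad T_{s,t}U'_t=(C\theta_{s,t})W'.
\]
So every live variable occurs equally often in $U_t$ and $U'_t$ for $t\ge s$.

\emph{Case 2: $U_t$ starts with $y_t$ for all $t$.} Then $V_t$ always starts with $x_t$. By $(*)$, all the $x_t$ are the same variable $x$. The number $m=|U_t|_x$ is constant, and $|U_{t+1}|=|U_t|+m-1$. The lengths are bounded and non-negative, so $m=1$. The same argument gives $|U'_t|_x=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
By Lemma~\ref{lem:spec}, termination means finiteness of the solution graph. Clearly (iii) implies (i).

Consider the solution graph of $\overline\Eqs$. Its only passive equations are $x=\eps$, for variables absent from the active list. While the active list is non-empty, no alternative is ever discarded. So every node of the skeleton graph occurs as an active list, and (i) implies (ii).

Now assume (ii), and consider the solution graph of any list with the skeleton $\overline\Eqs$. It has finitely many roots and finite branching. By K\"onig's lemma, it suffices to show that every infinite path visits finitely many states. Fix such a path. If the active list becomes empty, it stays empty and the passive sizes do not increase, so we are done. Assume that it is never empty. The skeletons of the active lists have bounded total length by (ii). It remains to bound the letters.

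\emph{Step 1: stabilization.} No variable is ever added to the active list. An erasing narrowing removes one, and so does a replacement in the Count step. Dropping an initial segment, we may assume that neither occurs. The remaining narrowings preserve the last variables of the sides. So the last block of a substituted skeleton is non-trivial, and each active equation produces at least one active equation. The number of active equations is therefore non-decreasing and bounded, and we may assume it is constant.

Now each active equation has exactly one active descendant at every step, and this descendant comes from the last block. We identify an equation with its descendants. The leading equation $E^1$ stays first.

\emph{Step 2: one arc.} Write a side as $g_0z_1g_1\dots z_mg_m$ with $z_i\in\Va$ and $g_i\in\Al^*$. We call $g_0$ its \emph{front gap} and the other $g_i$ its \emph{back gaps}. By Lemma~\ref{lem:simp}, one of the two front gaps of an active equation $E$ is empty. No letters are cancelled at the right ends of active equations, since the last terms of the sides do not change.

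After a letter narrowing $x\mapsto ax$, the simplification only cancels initial letters. The number $c(E)$ changes by $\delta(E)_x$.

After a variable narrowing $\sigma=(x\mapsto yx)$, the skeleton $(U,V)$ of $E$ becomes $\red(U\sigma,V\sigma)$, because all the blocks but the last are trivial. By $(*)$, either nothing is cut off, or $E\sigma$ has the form $uy\Phi'=vy\Psi'$, where $u,v$ are the front gaps of $E$, and the block $y=y$ is cut off. In the latter case $d_1=|u|-|v|$. The descendant is $p_1\Phi'=q_1\Psi'$ with the common initial letters cancelled. At most one passive equation is created, and its size is $|uv|$. In both cases $c(E)$ and $\delta(E)_x$ do not change.

\emph{Step 3: back gaps.} The sides of $E^1$ have different first variables. So a letter narrowing shortens the non-empty front gap of $E^1$ by one and leaves the other empty. A variable narrowing occurs exactly when both front gaps are empty. Hence there are infinitely many variable narrowings. We drop the part of the path before the first of them, and divide the rest into \emph{rounds}, each starting with a variable narrowing.

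At the start of a round, $E^1$ has the form $x\Phi=yg\Psi$ up to exchanging the sides. Here $g$ is a back gap and the narrowing is $\sigma=(x\mapsto yx)$. The equation becomes $x(\Phi\sigma)=g(\Psi\sigma)$, where $\Psi\sigma$ starts with a variable other than $x$. The rest of the round consists of $|g|$ letter narrowings of $x$ which spell $g$. So the whole round substitutes $ygx$ for $x$.

In every active equation, this substitution creates back gaps equal to $g$ and changes no old back gap. Thus no new word ever appears as a back gap at the start of a round. Within a round, the new back gaps are prefixes of $g$. Consequently all the back gaps along the path have length at most some constant $M$.

\emph{Step 4: front gaps.} The front gaps of $E^1$ have length at most $M$ by Step 3. Hence $c(E^1)$ is bounded.

Let $E$ be any other active equation. By Step 2, a round that substitutes $ygx$ for $x$ adds $|g|\,\delta(E)_x$ to $c(E)$, and $|g|\,\delta(E^1)_x$ to $c(E^1)$. Apply Lemma~\ref{lem:sync} to the skeletons of $E^1$ and $E$ at the starts of the rounds. It shows that, for some $e$, the value of $c(E)-e\,c(E^1)$ at the start of a round is eventually constant. A round has at most $M+1$ arcs, so $c(E)$ is bounded along the whole path.

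One front gap of $E$ is empty. The length of the other is therefore at most $|c(E)|$ plus the total length of the back gaps, which is bounded.

\emph{Step 5: passive equations.} By Steps 2 and 4, the newly created passive equations have bounded size. The sizes of the old ones do not increase. Since $\Al$ and $\Va$ are finite, the path visits finitely many states.
\end{proof}

\subsection{Proofs and Auxiliary Propositions on Classes of Equations}\label{app:classes}

We use two published results.

\medskip\noindent\textbf{Van Kampen's lemma} (see \cite{Bri}). \emph{Let a word $w$, not necessarily reduced, be equal in the free group to a product of $n$ conjugates of relators and their inverses. Then there is a finite, connected, simply connected planar complex with the following properties. Its oriented edges are labelled by generators. It has at most $n$ faces, each bounded by a relator up to cyclic shift and inversion. Its boundary circuit reads $w$.}

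\medskip\noindent\textbf{Adian's theorem} \cite{Adi,Rem}. \emph{Let $R,S$ be non-empty words with different first symbols and different last symbols. Then the natural map from the monoid with the single relation $R=S$ to the group $G(R=S)$ is injective.}

\begin{Prop}\label{prop:core}
Let $K$ be a loose list without letters, and $\sigma$ an erasing or variable narrowing. Then $N(\core(K)\sigma)=N(K\sigma)$.
\end{Prop}

\begin{proof}
For any $\theta\colon\Va\to\Va^*$, the vector $\delta(U\theta,V\theta)$ depends linearly on $\delta(U,V)$. Hence $D(\core(K)\theta)=D(K\theta)$. So the Count step performs the same erasures $\eta$ on $\core(K)\sigma$ and on $K\sigma$.

The substitution $\sigma\eta$ maps the cuts of $K$ to cuts of $K\sigma\eta$. Therefore the blocks of $K\sigma\eta$ are the blocks of the images of the blocks of $K$, in the same order. The image of a trivial block yields only trivial blocks.
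\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:classes}]
By Theorem~\ref{th:transfer}, it suffices to show that the skeleton graph is finite.

\emph{Cases (b) and (c).} In case (c), let $Q$ be the list consisting of $R=S$. In both cases there is a number $n$ with the following property. For every equation $U=V$ of $\overline\Eqs$, the word $UV^{-1}$ equals in the free group a product of at most $n$ conjugates of the relators of $Q$ and their inverses. Moreover, $D(Q)\subseteq D(\overline\Eqs)$. Both facts persist, with the same $n$, when a substitution $\theta\colon\Va\to\Va^*$ is applied to $Q$ and to $\overline\Eqs$.

By Proposition~\ref{prop:core}, every node of the skeleton graph has the form $\core(\overline\Eqs\theta)$, with $\overline\Eqs\theta$ loose. Here $\theta$ is a composition of erasures and variable narrowings. Each variable narrowing $x\mapsto yx$ is applied when the current list $\overline\Eqs\theta$ is loose and its first non-trivial block starts with $x,y$ in some order. The blocks before that one are trivial. So $x,y$ are the variables at the first mismatch in the first non-trivial equation of the current list.

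Let $Q_\theta$ be the list $Q\theta$ with $\red$ applied to each equation. It presents the same group as $Q\theta$. We prove by induction that $Q_\theta$ is quadratic. Erasures preserve this property. Consider a narrowing $x\mapsto yx$. It suffices to find an equation of $Q_\theta$ whose sides start with $x,y$ in some order. Indeed, the narrowing then creates at most two occurrences of $y$, and two are cancelled.

The list $Q\theta$ contains a non-trivial equation. Otherwise $G(Q\theta)$ would be free on $\Va$, and all the equations of $\overline\Eqs\theta$ would be trivial. In case (b) it follows that the first non-trivial equation of $\overline\Eqs\theta$ belongs to $Q\theta$, as required.

In case (c), delete from the equation of $Q_\theta$ the longest common suffix of its sides. Call the result $R'=S'$. It is non-trivial, and $\delta(R',S')$ lies in the space $D(\overline\Eqs\theta)$. By looseness, both $R'$ and $S'$ are non-empty. So Adian's theorem applies to $R'=S'$.

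Take the first non-trivial equation of $\overline\Eqs\theta$ and delete the common prefix of its sides. The two remaining words start with $x$ and $y$, and are equal in $G(R'=S')$. By Adian's theorem, one is obtained from the other by a sequence of replacements $R'\leftrightarrow S'$. Only a replacement at the left end can change the first variable, and it exchanges the first variables of $R'$ and $S'$. Hence these variables are $x$ and $y$. This completes the induction.

We now bound the node $\core(\overline\Eqs\theta)$. Let $U=V$ be an equation of $\overline\Eqs\theta$. The relators of $Q\theta$ are conjugate to those of $Q_\theta$, which have length at most $2|\Va|$. Van Kampen's lemma gives a complex with the boundary label $UV^{-1}$, in which at most $2n|\Va|$ edges lie on faces. The boundary circuit passes each of these edges at most once.

An edge lying on no face is passed twice, in opposite directions. Since $U$ and $V$ contain no inverses, it is passed once within $U$ and once within $V^{-1}$. Let $U'$ and $V'$ be the prefixes of $U$ and $V$ preceding the two corresponding occurrences of its label. They label paths with the same endpoints, so $U'=V'$ holds in $G(Q\theta)$. Abelianizing, we get
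\[
\delta(U',V')\in D(Q\theta)\subseteq D(\overline\Eqs\theta).
\]
Thus $(U',V')$ is a cut followed by the same variable on both sides. The two occurrences therefore form a trivial block.

So the non-trivial blocks of $U=V$ have total length at most $2n|\Va|$. This bound does not depend on $\theta$, and the skeleton graph is finite.

\emph{Case (a).} A non-trivial block contains two different variables. So once at most one variable is left, the node is the empty list. We may therefore assume that $\Va=\{x,y\}$ and that the root is non-empty, in which case $\overline\Eqs$ is loose.

If $D(\Eqs)=0$, all the equations of $\overline\Eqs$ hold in $G(xy=yx)$, and case (c) applies. Otherwise $D(\Eqs)$ is spanned by a vector $(p,-q)$ with coprime positive integers $p,q$. An erasing narrowing leads to the empty list. The two variable narrowings map this vector to $(p,p-q)$ and $(p-q,-q)$. If the coordinates of the new vector do not have strictly opposite signs, the Count step erases a variable and the child is empty. Otherwise the child is in the same situation with a smaller value of $p+q$. Hence the graph is finite.
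\end{proof}

\subsection{Proof on Three-Variable Equations}\label{app:three}

\begin{proof}[Proof of Theorem~\ref{th:three}]
Suppose that a regular set of programs generates exactly the solutions of $xyy=yz$. Append to its programs an arbitrary sequence of letter narrowings, followed by the erasures of $x$, $y$ and $z$. The set remains regular. Each program now defines a single assignment, and these assignments are exactly the solutions.

Read a program backwards, as a computation on three registers $X,Y,Z$. An erasing narrowing clears a register. Any other narrowing prepends to a register either a letter or the content of another register. The computation starts by clearing all the registers, and ends with the values of $x,y,z$.

Let a non-deterministic automaton with $s$ states accept the reversed programs. A \emph{loop} of a run is a segment between two moments with the same state. Deleting a loop from an accepting run gives an accepting run, whose result is again a solution.

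Take distinct letters $\cA,\cB$ and put $k=s+1$. For each $n\ge2$, fix an accepting run computing the solution
\[
x=\cA^k\cB,\qquad y_n=(\cA^k\cB)^n\cA^k,\qquad z_n=\cB\cA^k\,y_n.
\]
We mark three moments of this run.
\begin{itemize}
\item $t_0$ is the moment just after the last clearing. From $t_0$ on, each register holds a suffix of its final value.
\item $t_1$ is the first moment, not before $t_0$, at which $Y$ contains two letters $\cB$. From $t_1$ on, $Y$ ends with $\cB\cA^k\cB\cA^k$.
\item $t_2$ is the first moment, not before $t_1$, at which $|Z|\ge|y_n|$. After $t_2$, only letters are prepended to $X$, because $Y$ and $Z$ each contain two letters $\cB$.
\end{itemize}

\emph{Claim 1. A loop after $t_2$ that begins with $X$ non-empty does not change $X$.} Delete the loop, and let $(x',y',z')$ be the resulting solution. Then $x'=\cA^j\cB$, where $k-j$ is the number of instructions of the loop that change $X$. The word $y'$ contains $\cB\cA^k\cB$. By the equation, $y'$ is a prefix of $x'y'$, and hence of $(x')^\omega$. So $j=k$.

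\emph{Claim 2. $X$ is non-empty at $t_2$.} Otherwise, $k$ instructions after $t_2$ prepend $\cA$ to a non-empty $X$. Two of the $k>s$ moments just before them have the same state. The loop between these moments contradicts Claim 1.

\emph{Claim 3. $|Z|>|y_n|$ at $t_1$.} Suppose not. Then the prefix $\cB\cA^k$ of $z_n$ is written after $t_1$. A non-empty word prepended to $Z$ after $t_1$ is a letter, or equals $\cA^j\cB$, or starts with $\cA^j\cB\cA^k\cB$, where $j\le k$. The word $z_n$ starts with $\cB\cA^{2k}\cB$. So any such word placed at one of the first $k+1$ positions of $z_n$ has length one. In particular, the $k$ letters $\cA$ of the prefix are written by $k$ separate instructions, all after $t_2$.

Two of the moments just before these instructions bound a loop. It contains $r$ of the instructions, where $1\le r<k$. Delete this loop. By Claims 1 and 2, the register $X$ is not affected. We obtain a solution with $x'=\cA^k\cB$ and $z'=\cB\cA^{k-r}y_n$. By the equation, $y'$ is the suffix of $z'$ of length $|z'|-|x'|=|y_n|-r$. So $y'$ starts with $\cA^{k-r}\cB$. But $y'$ is a prefix of $x'y'$, which starts with $\cA^k$. This contradiction proves the claim.

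By Claim 3, $t_2=t_1$. By Claim 2, all three registers are then non-empty at $t_1$, so $t_1>t_0$. The instruction just before $t_1$ changes $Y$. Hence, at the moment $t_1-1$, the register $X$ holds a suffix of $\cA^k\cB$, the register $Y$ holds a suffix of $\cA^k\cB\cA^k$, and
\begin{equation}\label{eq:Z}
|y_n|<|Z|\le|z_n|=|y_{n+1}|.
\end{equation}
From this moment on, $Z$ is too long to be prepended to $X$ or $Y$.

There are finitely many possibilities for the state and the contents of $X,Y$ at this moment. So they agree in the runs for two numbers $n\ne n'$. By (\ref{eq:Z}), the lengths of $Z$ in these two runs differ. Follow the run for $n'$ up to this moment, and continue with the rest of the run for $n$. The result is a solution with the values $\cA^k\cB$ and $y_n$ for $x$ and $y$, and with a value of $z$ whose length is not $|z_n|$. This contradicts the equality $|z|=|x|+|y|$, which every solution satisfies.
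\end{proof}

\end{document}
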